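# A Short Proof That Common Event Tethering Improves on Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-step common event tethering fits a logistic model for a rare event while shrinking its coefficients toward those fitted for a more common event. The main theorem of Lanners et al. [2024] gives conditions under which this lowers the asymptotic mean-squared error (MSE) relative to ridge regression. We prove that theorem from one scalar difference of squares, without computing the bias, variance or MSE of either estimator being compared. The argument shows that the weaker of the two published conditions is also necessary. It also shows that an independence assumption used in the original proof cannot simply be dropped. We add short proofs of the paper's other two main-text theorems, and a remainder bound that carries the comparison over to the exact estimators.

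## 1 INTRODUCTION

A dataset with few positive labels says little about the coefficients of a logistic model, so some shrinkage is usually needed. Ridge regression shrinks toward zero. When a related and more frequent outcome is recorded for the same patients, its fitted coefficients offer another target. That target may be closer to the truth, but it is noisy.

Lanners et al. [2024] call this procedure *two-step common event tethering logistic regression* (two-step CET-LR). Their main result, Theorem 4.2, says when the better target is worth the noise. Their proof derives the bias and variance of the tethered estimator and imports the corresponding ridge formulas. It then diagonalizes a product of five matrices, expands the squared bias, and subtracts the two risks.

We subtract first. On a given dataset, and along an eigenvector of the information matrix, the two estimation errors are the same multiple of $u-sa$ and $u-sa+st$. Here $u$ is the score, $a$ the true coefficient, $t$ the target and $s$ the penalty. The theorem follows by taking the expectation of

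$$(u-sa)^2-(u-sa+st)^2=s^2\,t(2a-t)-2s\,ut. \tag{1}$$

**Contributions.**

- We give a one-paragraph proof of the main theorem, in if-and-only-if form, that uses no auxiliary lemma or quoted risk formula.
- We show what changes when the labels are dependent or the two information matrices do not commute.
- As a separate result, we bound the difference between the asymptotic comparison and the exact one.

Section 2 fixes notation and reviews earlier work. Section 3 defines the estimators, and Section 4 states the results. All proofs are in Appendix A.

## 2 SETUP AND RELATED WORK

We condition on the features $x_1,\dots,x_n\in\mathbb R^p$. The label pairs $(y_{i,1},y_{i,2})\in\{0,1\}^2$ are independent across patients, and $P(y_{i,m}=1)=\sigma(\theta_m'x_i)$, where $\sigma$ is the sigmoid. Event 1 is the rare event. The log-likelihood $\mathcal L_m$ of event $m$ has score at the truth, and negative Hessian,

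$$U_m=\sum_i x_i\big(y_{i,m}-\sigma(\theta_m'x_i)\big),\qquad \Omega(\theta)=\sum_i\sigma(\theta'x_i)\big(1-\sigma(\theta'x_i)\big)x_ix_i'.$$

Write $\Omega_m=\Omega(\theta_m)$. The summands of $U_m$ are independent and centered, so

$$\mathbb E[U_m]=0,\qquad \operatorname{Var}[U_m]=\Omega_m. \tag{2}$$

### 2.1 SHRINKAGE TOWARD A TARGET

Ridge regression with a nonzero target goes back at least to Swindel [1976]. Van Wieringen and Binder [2020] use an earlier fit as the target in linear and logistic models. Dar et al. [2021] compare transfer of this kind with ridge regression in linear models.

The closest analogue of the main theorem that we know is Theorem 3.3 of Hedges [2025], a necessary and sufficient criterion for linear regression with separate source and target datasets. It rests on a formula for the ridge risk and a three-term formula for the transfer risk. Hedges points out that the target-noise term is common to both and cancels. We use the same cancellation, but before taking expectations, so neither risk formula is needed. Expanding a difference of losses is itself a classical device in shrinkage theory [Stein, 1981].

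### 2.2 ASYMPTOTICS FOR PENALIZED LOGISTIC REGRESSION

Lanners et al. [2024] follow le Cessie and van Houwelingen [1992]: they linearize the score equation at the true parameter and call the moments of its solution *asymptotic*. We use the word in the same sense. Blagus and Goeman [2020] study the MSE of ridge logistic regression further, and Spokoiny [2024] develops finite-sample expansions for penalized likelihood estimators.

## 3 TWO-STEP TETHERING

### 3.1 THE ESTIMATORS

A fit for event $m$ with penalty $\lambda$ and target $\tau$ maximizes $\mathcal L_m(\theta)-\frac\lambda2\|\theta-\tau\|^2$. Its first-order version replaces $\nabla\mathcal L_m(\theta)$ by $U_m-\Omega_m(\theta-\theta_m)$, and so solves

$$(\Omega_m+\lambda I)(\theta-\theta_m)=U_m+\lambda(\tau-\theta_m). \tag{3}$$

We need three solutions of Equation 3.

| Estimator | $m$ | $\lambda$ | $\tau$ |
|---|---|---|---|
| Common-event ridge, $\hat\theta_2$ | 2 | $k$ | $0$ |
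| Rare-event ridge, $\tilde\theta_1$ | 1 | $s$ | $0$ |
| Two-step CET-LR, $\hat\theta_1$ | 1 | $s$ | $\hat\theta_2$ |

We take $k\ge0$ with $\Omega_2+kI$ invertible. We take $s>0$, since at $s=0$ the last two fits coincide. The asymptotic MSE is $\operatorname{MSE}(\hat\theta_1)=\mathbb E\|\hat\theta_1-\theta_1\|^2$, and likewise for $\tilde\theta_1$. The gain from tethering is

$$\Delta=\operatorname{MSE}(\tilde\theta_1)-\operatorname{MSE}(\hat\theta_1).$$

### 3.2 DEPENDENCE BETWEEN THE LABELS

Lanners et al. [2024, proof of Theorem 4.1] take the two unpenalized estimates to be independent, and their Theorem 4.2 inherits this assumption. To first order those estimates are $\theta_m+\Omega_m^{-1}U_m$. We need only the consequence

$$\operatorname{Cov}(U_1,U_2)=0. \tag{U}$$

Condition (U) holds, for example, when a patient's two labels are independent given the features. Section 4.2 shows that the theorem can fail without it.

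## 4 THEORETICAL RESULTS

Theorems 4.1–4.3 are numbered as in Lanners et al. [2024]. None of their proofs depends on another.

### 4.1 TETHERING VERSUS RIDGE

**Theorem 4.1 (Moments).** *Assume (U) and let $R=(\Omega_1+sI)^{-1}$. Then $\hat\theta_1$ has bias $-sR(\theta_1-\mathbb E[\hat\theta_2])$ and variance $R(\Omega_1+s^2\operatorname{Var}[\hat\theta_2])R$.*

**Theorem 4.2 (Main Theorem).** *Assume (U). Suppose $\Omega_1=PAP'$ and $\Omega_2=PBP'$, with $P$ orthogonal and $A,B$ diagonal. Put $a=P'\theta_1$, $b=P'\mathbb E[\hat\theta_2]$, and*

$$\alpha_j=\frac1{(A_{jj}+s)^2},\qquad \eta_j=b_j(2a_j-b_j),\qquad \beta_j=\frac{B_{jj}}{(B_{jj}+k)^2}.$$

*Then*

$$\Delta=s^2\sum_{j=1}^p\alpha_j(\eta_j-\beta_j). \tag{4}$$

*Hence $\operatorname{MSE}(\hat\theta_1)<\operatorname{MSE}(\tilde\theta_1)$ if and only if $\sum_j\alpha_j\eta_j>\sum_j\alpha_j\beta_j$. In particular, this holds if $\eta_j>\beta_j$ for every $j$.*

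The original statement prints $P$ in the definitions of $a$ and $b$. Its proof uses these vectors as coordinates in the eigenbasis, which requires $P'$.

Since $\eta_j-\beta_j=a_j^2-[(a_j-b_j)^2+\beta_j]$, each term of Equation 4 compares the squared error of the target $0$ with the MSE of the target $\hat\theta_2$. Tethering wins exactly when its target is the better estimate of $\theta_1$ under the weights $\alpha_j$.

### 4.2 THE ROLE OF THE HYPOTHESES

Suppose only that $\Omega_1=PAP'$, which can always be arranged, and do not assume (U). Let $u_j$ and $t_j$ be the coordinates of $P'U_1$ and $P'\hat\theta_2$. Taking expectations in Equation 1, with weights $\alpha_j$, gives

$$\Delta=\sum_j\alpha_j\Big[s^2\big(\eta_j-\operatorname{Var}[t_j]\big)-2s\operatorname{Cov}(u_j,t_j)\Big]. \tag{5}$$

The shared eigenbasis therefore serves only to evaluate $\operatorname{Var}[t_j]$.

The covariance term can reverse the conclusion. Take $p=1$, $x_i=1$, $\theta_1=-2$, $\theta_2=-1$ and $k=0$. Let the rare event imply the common one, so that $y_{i,1}\le y_{i,2}$. With $\pi_m=\sigma(\theta_m)$, for every $n\ge2$ we have

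$$\eta_1=3>\frac1{n\pi_2(1-\pi_2)}=\beta_1,\qquad \operatorname{Cov}(u_1,t_1)=\frac{n\pi_1(1-\pi_2)}{n\pi_2(1-\pi_2)}>0.44.$$

Both published conditions hold. Yet at $s=1/4$ the bracket in Equation 5 is less than $3/16-0.22<0$.

### 4.3 JOINT TETHERING

Joint CET-LR maximizes $\mathcal L_1(\phi_1)+\mathcal L_2(\phi_2)-\frac s2\|\phi_1-\phi_2\|^2$ over both vectors. Its asymptotic MSE is again defined by linearizing the scores.

**Theorem 4.3 (Joint Fit).** *Assume (U) and $\theta_1=\theta_2$, and let $\Omega_1$ have eigenvalues $A_{jj}>0$. The asymptotic MSE of joint CET-LR is*

$$\sum_j\left[\frac1{A_{jj}}+\frac{A_{jj}}{(A_{jj}+2s)^2}\right], \tag{6}$$

*which is strictly decreasing in $s\ge0$.*

The original proof displays $s$ where Equation 6 has $2s$. Its conclusion is unaffected.

### 4.4 THE EXACT ESTIMATORS

The last result goes beyond Lanners et al. [2024] and is not needed for their theorem. Let $\Delta^\circ$ be the gain in MSE when all three fits are exact maximizers.

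**Theorem 4.4 (Remainder).** *Suppose $\|x_i\|\le K$, $\sum_ix_ix_i'\succeq cnI$ with $c>0$, and $1\le s,k\le\sqrt n$. Then*

$$|\Delta^\circ-\Delta|\le Cs/n^2,$$

*where $C$ depends only on $p,c,K,\theta_1,\theta_2$.*

In this setting each $\alpha_j$ has order $n^{-2}$. Suppose that the hypotheses of Theorem 4.2 also hold, with margin $\sum_j\alpha_j(\eta_j-\beta_j)\ge\gamma/n^2$ for some $\gamma>0$. Then $\Delta^\circ\ge s(\gamma s-C)/n^2$. The exact tethered estimator therefore beats exact ridge whenever $s>C/\gamma$ in the stated range.

## 5 CONCLUSION

Comparing tethering and ridge on the same dataset reduces the main theorem of Lanners et al. [2024] to a difference of squares. The only variance that must be computed is that of one coordinate of the target.

**Dependent Outcomes** Related clinical events may remain correlated after conditioning on the recorded features. Equation 5 is the criterion to use in that case.

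**Limitations & Future Work** Like the original, Theorem 4.2 compares first-order MSEs at a common, nonrandom penalty. Theorem 4.4 does not determine the sign of the exact gain for small $s$. It also does not cover growing dimension or event rates that vanish with $n$.

## References

R. Blagus and J. J. Goeman. Mean squared error of ridge estimators in logistic regression. *Statistica Neerlandica*, 74(2):159–191, 2020.

Y. Dar, D. LeJeune, and R. G. Baraniuk. The common intuition to transfer learning can win or lose: Case studies for linear regression. arXiv:2103.05621, 2021.

C. E. Hedges. Source-optimal training is transfer-suboptimal. arXiv:2511.08401, 2025.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Q. Lanners, Q. Weng, M.-L. Meng, and M. M. Engelhard. Common event tethering to improve prediction of rare clinical events. In *Uncertainty in Artificial Intelligence*, PMLR 244:2136–2162, 2024.

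S. le Cessie and J. C. van Houwelingen. Ridge estimators in logistic regression. *Applied Statistics*, 41(1):191–201, 1992.

V. Spokoiny. Finite sample expansions and risk bounds in high-dimensional SLS models. arXiv:2404.14227, 2024.

C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151, 1981.

B. F. Swindel. Good ridge estimators based on prior information. *Communications in Statistics – Theory and Methods*, 5(11):1065–1075, 1976.

W. N. van Wieringen and H. Binder. Transfer learning of regression models from a sequence of datasets by penalized estimation. arXiv:2007.02117, 2020.

## A PROOFS OF THE RESULTS IN SECTION 4

**Theorem 4.1 (Moments).**

*Proof.* Equation 3 gives $\hat\theta_1-\theta_1=R\,[U_1+s(\hat\theta_2-\theta_1)]$. Since $\hat\theta_2$ is affine in $U_2$, it is uncorrelated with $U_1$. Take the mean and variance using Equation 2. $\square$

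**Theorem 4.2 (Main Theorem).**

*Proof.* Fix $j$, and let $u,v,t$ be the $j$th coordinates of $P'U_1$, $P'U_2$, $P'\hat\theta_2$. Multiplying Equation 3 by $P'$ shows that $t$ is a constant plus $v/(B_{jj}+k)$. So, by Equation 2 and (U), $t$ has variance $\beta_j$ and $\mathbb E[ut]=0$. Its mean is $b_j$ by definition. The same multiplication shows that the errors of $\tilde\theta_1$ and $\hat\theta_1$ in this coordinate are

$$\frac{u-sa_j}{A_{jj}+s}\qquad\text{and}\qquad\frac{u-sa_j+st}{A_{jj}+s}.$$

The difference of their squares has expectation

$$\alpha_j\,\mathbb E\big[s^2(2a_jt-t^2)-2s\,ut\big]=s^2\alpha_j\big(2a_jb_j-b_j^2-\beta_j\big)=s^2\alpha_j(\eta_j-\beta_j).$$

Since $P'$ preserves norms, summing over $j$ gives Equation 4. Both criteria follow because $s^2\alpha_j>0$. $\square$

**Theorem 4.3 (Joint Fit).**

*Proof.* The first-order errors $e_1,e_2$ satisfy $\Omega_1e_1+s(e_1-e_2)=U_1$ and $\Omega_1e_2+s(e_2-e_1)=U_2$. Add and subtract these equations and apply the parallelogram law:

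$$\|e_1\|^2+\|e_2\|^2=\tfrac12\|\Omega_1^{-1}(U_1+U_2)\|^2+\tfrac12\|(\Omega_1+2sI)^{-1}(U_1-U_2)\|^2.$$

Both $U_1+U_2$ and $U_1-U_2$ have mean zero and variance $2\Omega_1$. Taking expectations gives Equation 6. $\square$

### A.1 THE EXACT ESTIMATORS

**Theorem 4.4 (Remainder).**

*Proof.* A superscript $\circ$ marks an exact fit. Write $Z=O(r)$ if $(\mathbb E\|Z\|^q)^{1/q}\le C_qr$ for every $q\ge1$, where $C_q$ depends only on $q,p,c,K,\theta_1,\theta_2$. By Cauchy–Schwarz, these orders multiply.

A sum of $n$ independent centered variables bounded by $K$ has absolute value above $z$ with probability at most $2e^{-z^2/(2nK^2)}$ [Hoeffding, 1963]. Hence $U_m=O(\sqrt n)$. The function $\sigma(1-\sigma)$ is positive and 1-Lipschitz. So $\Omega$ is $K^3n$-Lipschitz, and there is a constant $c_1>0$ with $\Omega(\theta)\succeq c_1nI$ whenever $\|\theta-\theta_m\|\le1$, for $m=1,2$.

*A single fit.* This step is a standard localization by concavity. Let $1\le\lambda\le\sqrt n$, and let $\tau=O(1)$ be a possibly random target. The objective is strongly concave, so it has a unique maximizer. Its error $e$ satisfies

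$$(H+\lambda I)e=g,\qquad H=\int_0^1\Omega(\theta_m+\xi e)\,d\xi,\qquad g=U_m+\lambda(\tau-\theta_m)=O(\sqrt n).$$

For $e\ne0$ we have $H\succeq c_1n\min(1,1/\|e\|)I$. Taking the inner product with $e$ gives

$$\|e\|\le\|g\|\qquad\text{and}\qquad\min(\|e\|,1)\le z:=\frac{\|g\|}{c_1n}.$$

If $z<1$, then $\|e\|\le z$. Otherwise $\|e\|\le c_1nz\le c_1nz^3$. Since $z=O(n^{-1/2})$, it follows that $e=O(n^{-1/2})$. Thus $(H-\Omega_m)e=O(1)$, and

$$e=(\Omega_m+\lambda I)^{-1}g+O(1/n).$$

Apply this first to the common event, which gives $\hat\theta_2^\circ=\hat\theta_2+O(1/n)=O(1)$. Then apply it to the two rare-event fits. Since $R=(\Omega_1+sI)^{-1}$ satisfies $\|sR\|\le1$, replacing the target $\hat\theta_2^\circ$ by $\hat\theta_2$ costs only $O(1/n)$. Therefore the sum of errors $w=\hat\theta_1+\tilde\theta_1-2\theta_1$ and its exact counterpart satisfy

$$w=O(n^{-1/2}),\qquad w^\circ-w=O(1/n).$$

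*The difference of the fits.* Let $d=\hat\theta_1-\tilde\theta_1=sR\hat\theta_2$ and $d^\circ=\hat\theta_1^\circ-\tilde\theta_1^\circ$. Subtracting the two exact score equations gives $(G+sI)d^\circ=s\hat\theta_2^\circ$, where $G$ is the average of $\Omega$ on the segment between the two fits. Equivalently,

$$d^\circ=sR\hat\theta_2^\circ+R(\Omega_1-G)\,d^\circ.$$

Here $R=O(1/n)$ and, by the previous step, $\Omega_1-G=O(\sqrt n)$ and $d^\circ=O(n^{-1/2})$. Substituting these on the right gives $d^\circ=O(s/n)$. Substituting once more gives $d^\circ-d=O(sn^{-3/2})$.

Finally, the difference of squares gives $\Delta=-\mathbb E\langle d,w\rangle$ and $\Delta^\circ=-\mathbb E\langle d^\circ,w^\circ\rangle$. Hence

$$\Delta-\Delta^\circ=\mathbb E\langle d^\circ-d,\,w\rangle+\mathbb E\langle d^\circ,\,w^\circ-w\rangle=O(s/n^2).\qquad\square$$
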